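\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Critical Subproblem Accuracy of Inexact Successive Quadratic Approximation and Bregman Methods with Logarithmic Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Critical accuracy of inexact SQA with barriers}
\institute{}
\maketitle

\begin{abstract}
Inexact successive quadratic approximation (SQA) accepts any subproblem solution that achieves a fixed fraction $\eta$ of the optimal model decrease. For uniformly bounded metrics, every $\eta>0$ is known to work. We show that the logarithmic barrier of a polyhedron has instead a critical accuracy, and we compute it. Let $\nu$ be the largest number of facets through a vertex. First, the inexact Bregman proximal gradient method solves every level bounded, relatively smooth convex problem if $\eta>1-1/\nu$. It can converge to a non-optimal vertex if $\eta<1-1/\nu$. Second, for SQA with the barrier Hessian as metric and Armijo parameter $\gamma$, in dimension at least three, the critical accuracy is the root of $\sqrt\eta+(1-\eta)/(\gamma\sqrt\eta)=\sqrt{\nu/(\nu-1)}$. No Lipschitz or nondegeneracy condition is needed. Above the threshold we obtain an asymptotic $\mathcal O(1/k)$ rate under relative smoothness, with the best constant for the Bregman method. Finally, no $\eta<1$ is safe for the Shannon and Tsallis entropies, the inverse barriers, or the log-determinant barrier.
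\end{abstract}

\section{Introduction}
Many problems in statistics, imaging and learning take the form
\begin{align}\label{model}
\min_{x\in\R^n}F(x):=f(x)+g(x),
\end{align}
where $f$ and $g$ are convex and $f$ is differentiable. At an iterate $x_k$, put
\begin{align*}
\Delta_k(x):=\langle\nabla f(x_k),x-x_k\rangle+g(x)-g(x_k).
\end{align*}
Successive quadratic approximation (SQA) obtains its search direction from the model $Q_k(x)=\Delta_k(x)+\frac12\langle x-x_k,H_k(x-x_k)\rangle$. The minimum $Q_k^\ast\le0$ of this model can rarely be computed exactly. A convenient substitute for the minimizer is an \emph{$\eta$-approximate minimizer}, that is, a point $\bar x_{k+1}$ with
\begin{align}\label{inexact}
Q_k(\bar x_{k+1})\le\eta\,Q_k^\ast\qquad\text{for a fixed }\eta\in(0,1].
\end{align}
This criterion goes back to \cite{BMR,BLPP}. A uniformly linearly convergent inner solver meets it in a number of iterations that does not grow with $k$. Lee and Wright \cite{LW} showed that every $\eta>0$ gives the same order of convergence as $\eta=1$. Peng, Zhang and Zhang \cite{PZZ} weakened the smoothness and growth assumptions, keeping the spectra of the $H_k$ in a fixed compact subset of $(0,\infty)$. They proposed inexact Bregman-type methods as a further application of their analysis.

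On a polyhedron, a natural Bregman kernel is the logarithmic barrier. It covers Poisson inverse problems and D-optimal design \cite{BBT,LFN}, and its Hessian is the metric of affine scaling \cite{Dikin,BMSS}. This metric is unbounded, so the results above do not apply. Nor does the general framework of \cite{BLPP}, whose distance-like functions are continuous up to the boundary. This leads to our question: \emph{which fixed accuracies $\eta$ still guarantee convergence in the barrier geometry?}

Existing work on Bregman methods does not answer it. The recent analyses of boundary solutions \cite{DMT} and of iterate convergence \cite{CFS} do not address \eqref{inexact}. Yang and Toh \cite{YT} handle absolute errors that vanish sufficiently fast. Solodov and Svaiter \cite{SS} allow relative errors, but follow the inexact solution by an exact mirror step. Schlisselberg et al.\ \cite{SSKM} show that the tolerance of online mirror descent to small additive errors depends on the kernel. Chen, Li and So \cite{CLS} show that exact Bregman methods can stay near a non-optimal boundary point for any finite number of steps. We find that under \eqref{inexact} they can stay there forever, and we determine for which $\eta$ this happens. To our knowledge, neither a necessary nor a sufficient fixed accuracy $\eta<1$ was known.

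Let $\nu$ be the largest number of facets through a vertex, so that $\nu=n$ for the orthant or a box. Our contributions are as follows.
\begin{itemize}
\item[1.] For every polyhedron with a vertex, the critical accuracy of the Bregman proximal gradient method is $1-1/\nu$. Above it every run minimizes $F$. Below it a run can fail, even for a linear objective (Theorems \ref{conv} and \ref{fail}).
\item[2.] We find the critical accuracy of the algorithm of \cite{PZZ} with Armijo line search and the barrier metric, for $n\ge3$. It depends on the Armijo parameter $\gamma$: the tolerable error $1-\eta$ is about $\gamma/((2-\gamma)\nu)$. We assume no Lipschitz condition, nondegeneracy, lower bound on stepsizes, or convergence of the iterates.
\item[3.] Above the threshold we prove an asymptotic rate, which is $\mathcal O(1/k)$ under relative smoothness. We also show that this rate cannot be uniform over problems (Theorem \ref{rate} and Proposition \ref{nonuniform}).
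\item[4.] The logarithm is the only kernel with second derivative $t^{-q}$, $q\ge1$, that tolerates some $\eta<1$. The log-determinant barrier tolerates none (Theorem \ref{other}).
\end{itemize}

Section 2 fixes the notation and assumptions. Section 3 describes the two methods and their one-step properties. Section 4 states the main results, and Section 5 lists some remaining questions. The proofs are collected in the Appendix.

\section{Notations \& Assumptions}
Let $n\ge2$ and let $P=\{x\in\R^n:s_j(x)\ge0,\ j=1,\dots,m\}$ be a polyhedron with nonempty interior and at least one vertex. The functions $s_j$ are affine, one for each facet. Since $P$ has a vertex, the map $s=(s_1,\dots,s_m)$ is injective. We set
\begin{align*}
N(x):=\{j:s_j(x)=0\},\qquad \nu:=\max_{x\in P}|N(x)|\ge n.
\end{align*}
Products, quotients, exponentials and logarithms of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\one$ for the all-ones vector, $\one_N$ for the $0$--$1$ vector with support $N$, and $\iota_K$ for the indicator function of a set $K$. The coordinates of $x$ are $x^{(1)},\dots,x^{(n)}$.

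The Bregman distance of a function $\psi$ is $D_\psi(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$. The logarithmic barrier is $h:=-\sum_j\log s_j$, with $h=+\infty$ outside $\interior P$. We write $D:=D_h$ and $\|d\|_x^2:=\langle d,\nabla^2h(x)d\rangle$. With $v=s(z)/s(x)-\one$, we have
\begin{align}\label{local}
\|z-x\|_x=\|v\|,\qquad D(z,x)=\sum_j\bigl(v_j-\log(1+v_j)\bigr).
\end{align}
In particular, $D(z,x)\to0$ if and only if $v\to0$, and then $D(z,x)=(\frac12+o(1))\|v\|^2$.

Fix $L>0$. We use the following assumptions.
\begin{itemize}
\item[A1] The functions $f,g:\R^n\to(-\infty,\infty]$ are proper, lower semi-continuous and convex, with $\dom g\subset P$. The function $f$ is finite and differentiable on $\interior P$, and $x_0\in\dom g\cap\interior P$.
\item[A2] The set $\{x:F(x)\le F(x_0)\}$ is bounded.
\item[A3] (For the Bregman method only.) The function $Lh-f$ is convex on $\interior P$.
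\end{itemize}
By A1 and A2, the minimum $F^\ast$ is attained on a nonempty set $\mathcal X$. Further convex constraints, including linear equations, can be placed in $g$. The gradient of $f$ may blow up at the boundary of $P$. Assumption A3 is the relative smoothness of \cite{BBT,LFN}.

\section{The algorithm}
\subsection{Models and Line Search}
We study two variants.

\medskip\noindent\textbf{Variant S} (SQA). The model is $Q_k(x):=\Delta_k(x)+\frac L2\|x-x_k\|_{x_k}^2$. Given $\bar\alpha,\beta,\gamma\in(0,1)$, the stepsize $\alpha_k$ is the largest $\alpha\in\{\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots\}$ such that
\begin{align}\label{armijo}
F(x_k+\alpha(\bar x_{k+1}-x_k))\le F(x_k)+\gamma\alpha\Delta_k(\bar x_{k+1}).
\end{align}
This is Algorithm 1 of \cite{PZZ} with the line search LS1 and $H_k=L\nabla^2h(x_k)$. The restriction $\bar\alpha<1$ keeps the iterates in $\interior P$.

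\medskip\noindent\textbf{Variant B} (Bregman). The model is $Q_k(x):=\Delta_k(x)+LD(x,x_k)$, and $\alpha_k:=1$. Here A3 is assumed, and we set $\gamma:=1$ in all formulas.

\subsection{Algorithmic Framework}
\begin{algorithm}[H]
\SetAlgoLined
\textbf{Input}: $x_0$, $\eta\in(0,1]$, and Variant S or B\;
\For{$k=0,1,2,\dots$}{
Take any $\bar x_{k+1}$ satisfying \eqref{inexact}\;
Determine $\alpha_k$ according to the variant\;
$x_{k+1}:=x_k+\alpha_k(\bar x_{k+1}-x_k)$\;
}
\caption{Inexact SQA and Bregman steps in the barrier geometry}
\end{algorithm}

\medskip
A \emph{run} is any sequence that the algorithm can generate. Dividing $F$ by $L$, we take $L=1$ in all lemmas and proofs. Put $\theta:=1-\eta$ and $A_k:=-Q_k^\ast$. The first lemma records standard facts.

\begin{lemma}\label{basic}
The model $Q_k$ has a unique minimizer $J_k$, the stepsize exists, $x_{k+1}\in\interior P$, and $F(x_{k+1})\le F(x_k)$. Define
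\begin{align*}
\Gamma_k:=\one-\frac{s(J_k)}{s(x_k)}\ \text{ in Variant S},\qquad
\Gamma_k:=\frac{s(x_k)}{s(J_k)}-\one\ \text{ in Variant B}.
\end{align*}
Then, for every $z$,
\begin{align}
F(z)&\ge F(x_k)+\Delta_k(J_k)+\Bigl\langle\Gamma_k,\frac{s(z)-s(J_k)}{s(x_k)}\Bigr\rangle\label{sub1}\\
&\ge F(x_k)-A_k+\Bigl\langle\Gamma_k,\frac{s(z)}{s(x_k)}-\one\Bigr\rangle.\label{sub2}
\end{align}
Moreover, $Q_k(z)-Q_k^\ast$ is at least $\frac12\|z-J_k\|_{x_k}^2$ in Variant S, and at least $D(z,J_k)$ in Variant B.
\end{lemma}

If $A_k=0$, then $J_k=x_k$, the point $x_k$ is optimal by \eqref{sub2}, and the run is constant from then on. We exclude this trivial case, so that $F(x_k)$ decreases strictly. Let
\begin{align*}
F_\infty:=\lim_kF(x_k),\qquad\delta_k:=F(x_k)-F_\infty>0.
\end{align*}
To treat the variants together, we follow the iterates in Variant S and the exact subproblem solutions in Variant B. Define points $z_k$ and numbers $t_k>0$ by
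\begin{align*}
\text{S:}\quad&z_k:=x_k,\qquad t_k^2:=-\gamma\Delta_k(\bar x_{k+1}),\\
\text{B:}\quad&z_k:=J_k,\qquad t_k^2:=F(x_k)-F(x_{k+1}),
\end{align*}
and define $w_k\in\R^m$ by $s(z_{k+1})/s(z_k)=\one-\alpha_kw_k$. In both variants $\alpha_k\le1$ and
\begin{align}\label{dec}
\alpha_kt_k^2\le\delta_k-\delta_{k+1},\qquad\text{hence}\qquad\alpha_kt_k\to0.
\end{align}

\begin{lemma}\label{step}
We have $s(z_k)/s(x_k)\to\one$. There are vectors $G_k\in\R^m$ and a constant $C$ such that, for all large $k$,
\begin{itemize}
\item[(i)] $\eta A_k+\frac12\|w_k\|^2\le(1/\gamma+o(1))\,t_k^2$;
\item[(ii)] $\|\Gamma_k\|\le\sqrt{2A_k}+o(t_k)$ and $\|G_k-w_k\|\le\sqrt{2\theta A_k}+o(t_k)$;
\item[(iii)] $F(z)\ge F(x_k)-Ct_k^2+\langle G_k,s(z)/s(z_k)-\one\rangle$ for every $z$.
\end{itemize}
In particular, $\sqrt{A_k}$, $\|w_k\|$, $\|\Gamma_k\|$ and $\|G_k\|$ are all $\mathcal O(t_k)$.
\end{lemma}

The next lemma holds for every $\eta>0$, whether or not $F_\infty=F^\ast$.

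\begin{lemma}\label{gap}
Let $\nu_\infty$ be the maximum of $|N(\omega)|$ over the cluster points $\omega$ of $\{x_k\}$. Then
\begin{align*}
\limsup_{k\to\infty}\frac{\delta_k^2}{t_k^2}\le\frac{\nu_\infty}{\gamma(1-\sqrt\theta)}.
\end{align*}
\end{lemma}

\section{Complexity Analysis}
\subsection{The Critical Accuracy}
Define
\begin{align*}
\Sigma=\Sigma(\eta):=\sqrt\eta+\frac{1-\eta}{\gamma\sqrt\eta}=\frac{1+(1/\gamma-1)\theta}{\sqrt{1-\theta}}.
\end{align*}
This function decreases strictly from $+\infty$ to $1$ on $(0,1]$. Hence there is a unique $\eta_\ast\in(0,1)$ with
\begin{align}\label{critical}
\Sigma(\eta_\ast)=\sqrt{\frac{\nu}{\nu-1}}.
\end{align}
In Variant B, $\Sigma=\eta^{-1/2}$ and $\eta_\ast=1-1/\nu$. In general, the elementary bounds $\Sigma^{-2}\ge1-(2/\gamma-1)\theta$ and $\Sigma^2\ge1+(2/\gamma-1)\theta$ give
\begin{align}\label{size}
\frac{\gamma}{(2-\gamma)\nu}\le1-\eta_\ast\le\frac{\gamma}{(2-\gamma)(\nu-1)}.
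\end{align}

The following two theorems form our main result.

\begin{theorem}\label{conv}
Assume A1 and A2, and also A3 in Variant B. If $\eta>\eta_\ast$, then every run satisfies $F(x_k)\to F^\ast$, and all its cluster points lie in $\mathcal X$.
\end{theorem}

\begin{theorem}\label{fail}
Fix $P$, the variant and its parameters. In Variant S, suppose that $n\ge3$. If $\eta<\eta_\ast$, then there are a problem satisfying the assumptions of Theorem \ref{conv} and a run that converges to a non-optimal vertex of $P$. In Variant B, $f$ is linear and $g$ is the indicator function of a polytope. In Variant S, the line search always accepts $\bar\alpha$.
\end{theorem}

The number $1-1/\nu$ has a simple meaning. Suppose that the objective drives $\nu-1$ slacks to zero and weakly favors increasing the last one. In coordinates scaled by the slacks, the exact step is nearly parallel to $-(1,\dots,1,0)$. A step straight towards the vertex is parallel to $-(1,\dots,1,1)$. The squared cosine of the angle between these vectors is $1-1/\nu$, and this is the fraction of the model decrease that the second direction achieves. In Variant S, part of the model decrease can also come from an oscillation that does not lower $F$. The Armijo test limits this part, which is how $\gamma$ enters.

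Theorem \ref{conv} says that no convex problem and no pattern of errors can do worse. Its proof compares how fast the slacks can shrink with how fast $\delta_k$ shrinks. A comparison of this kind underlies the analysis of exact affine scaling for linear programs by Tsuchiya and Muramatsu \cite{TM}. Our version rests on the following inequality.

\begin{lemma}\label{algebra}
Let $\eta<1$, $G,w\in\R^m$ and $\pi\ge0$. Let $p$ be a probability vector supported in a set $N$ with $|N|\le\nu$. Suppose that
\begin{align}\label{four}
\eta\|G-w\|^2+\theta\|w\|^2\le\frac{2\theta}{\gamma}\pi,\qquad
\langle G,w\rangle\le\pi\le\langle G,\one_N\rangle,\qquad
\langle G,p\rangle\le0.
\end{align}
Then $\langle p,w\rangle\le a:=\sqrt{(\nu-1)(\Sigma^2-1)}$.
\end{lemma}

Note that $a<1$ exactly when $\eta>\eta_\ast$. If $F_\infty>F^\ast$, we show that suitable weak limits of the run satisfy \eqref{four}. It follows that every slack is at least $\delta_k^{a+o(1)}$. For $a<1$ this forces the run to have finite length in the barrier metric, so it cannot reach the boundary.

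\subsection{Sublinear Convergence Results}
Let $\nu^\ast:=\max_{x\in\mathcal X}|N(x)|\le\nu$.

\begin{theorem}\label{rate}
Under the hypotheses of Theorem \ref{conv},
\begin{align}\label{ratebound}
\limsup_{k\to\infty}\ \bigl(F(x_k)-F^\ast\bigr)\sum_{j<k}\alpha_j\le\frac{L\nu^\ast}{\gamma\,(1-\sqrt{1-\eta})}.
\end{align}
In Variant B on the orthant, for each $\eta>\eta_\ast$ there is a run that attains equality with $\nu^\ast=n$. In Variant S, $\inf_k\alpha_k>0$ whenever $L_fh-f$ is convex on $\interior P$ for some $L_f>0$.
\end{theorem}

Thus, under relative smoothness, the rate is $\mathcal O(1/k)$, and it is $o(1/k)$ if $\mathcal X\subset\interior P$.

As in \cite{LW,PZZ}, suppose that an inner solver started at $x_k$ produces points $y_l$ with $Q_k(y_l)-Q_k^\ast\le(1-\sigma)^lA_k$, where $\sigma\in(0,1)$ is independent of $k$. Then $l$ inner iterations give \eqref{inexact} with $1-\eta=(1-\sigma)^l$. Combining this with \eqref{size}, we obtain the following.

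\begin{corollary}
Assume A1 and A2, and also A3 in Variant B. Any fixed number
\begin{align*}
N_{inner}>\frac1\sigma\log\frac{(2-\gamma)\nu}{\gamma}
\end{align*}
of inner iterations guarantees $F(x_k)\to F^\ast$. If also $\inf_k\alpha_k>0$, then each run reaches $F(x_k)-F^\ast\le\varepsilon$ after $\mathcal O(1/\varepsilon)$ inner iterations as $\varepsilon\to0$.
\end{corollary}

By Theorem \ref{fail}, a guarantee based only on \eqref{inexact} needs a number of inner iterations that grows like $\log\nu$ for fixed $\sigma$.

The index from which \eqref{ratebound} becomes effective depends on the run. This is unavoidable: any inexactness costs a power of $k$ in the worst case.

\begin{proposition}\label{nonuniform}
Consider Variant B on $P=\R^n_+$ with $L=1$, $x_0=\one$, $g=\iota_{[0,2]^n}$ and $1-1/n<\eta<1$. Let $0<b<\sqrt{(n-1)(1-\eta)/\eta}$. There is $c>0$ such that, for every $K\ge1$, some linear $f$ with coefficients in $[-1,1]$ has a run with $F(x_K)-F^\ast\ge cK^{-(1-b)}$.
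\end{proposition}

For comparison, the exact method satisfies $F(x_K)-F(y)\le D(y,x_0)/K$ for every interior point $y$ \cite{BBT,LFN}. This gives $\mathcal O(\log K/K)$ uniformly on the same family.

\subsection{Other Kernels}
Variant B makes sense for other kernels $h$. The next result shows that the existence of a safe accuracy $\eta<1$ depends both on the logarithm and on the shape of the domain.

\begin{theorem}\label{other}
Let $h$ be one of the following kernels in the plane:
\begin{itemize}
\item[(i)] $h(x)=\phi(x^{(1)})+\phi(x^{(2)})$ on the positive quadrant, where $\phi''(t)=t^{-q}$, $q\ge1$ and $q\ne2$;
\item[(ii)] $h(x)=-\log\det\begin{pmatrix}1&x^{(1)}\\x^{(1)}&x^{(2)}\end{pmatrix}$ on the set where this matrix is positive definite.
\end{itemize}
For every $\eta<1$ there are a linear $f$, an indicator function $g$ of a compact convex set, and a run of Variant B that converges to a non-optimal point.
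\end{theorem}

Part (i) covers the Shannon entropy ($q=1$), the Tsallis entropies ($1<q<2$) and the inverse barriers ($q>2$). Both examples extend to higher dimensions, and (ii) extends to the semidefinite cone, by fixing the additional variables through $g$.

\section{Conclusion \& Future Work}
With bounded metrics, the relative accuracy $\eta$ affects only the speed of SQA. With a logarithmic barrier it decides whether the method finds a solution at all. The dividing value is given by \eqref{critical}, and it depends only on the Armijo parameter and on the number of facets meeting at a vertex.

We have not treated the borderline case $\eta=\eta_\ast$ or the line searches LS2--LS4 of \cite{PZZ}. Our counterexample for Variant S needs $n\ge3$, and its $f$ is not differentiable at the limiting vertex. The threshold of that variant may therefore be lower in the plane or for smoother functions. We also do not know whether some uniform polynomial rate holds for every $\eta>\eta_\ast$.

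\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{basic}}
Suppose inductively that $x_k\in\interior P$ and $F(x_k)\le F(x_0)$.

In Variant S, the model is lower semi-continuous and strongly convex, so $J_k$ exists and is unique. If $A_k=0$, then $\bar x_{k+1}=x_k$ and \eqref{armijo} is trivial. Otherwise $\Delta_k(\bar x_{k+1})<0$. For $x'=x_k+\alpha(\bar x_{k+1}-x_k)$ with $0<\alpha\le\bar\alpha$, we have $x'\in\interior P$, and convexity of $g$ gives
\begin{align}\label{trial}
F(x')-F(x_k)\le\alpha\Delta_k(\bar x_{k+1})+D_f(x',x_k).
\end{align}
The last term is $o(\alpha)$, so backtracking terminates.

In Variant B, A3 gives $Q_k\ge F-F(x_k)$. Hence $\{Q_k\le0\}$ is a nonempty compact subset of $\interior P$ on which $F\le F(x_k)$. Strict convexity gives uniqueness of $J_k$.

In both variants write $Q_k=\Delta_k+\varphi$. Optimality gives $-\nabla\varphi(J_k)\in\partial\Delta_k(J_k)$, that is,
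\begin{align}\label{opt}
\Delta_k(z)\ge\Delta_k(J_k)-\langle\nabla\varphi(J_k),z-J_k\rangle=\Delta_k(J_k)+\Bigl\langle\Gamma_k,\frac{s(z)-s(J_k)}{s(x_k)}\Bigr\rangle.
\end{align}
Since $F(z)\ge F(x_k)+\Delta_k(z)$, this proves \eqref{sub1}. Convexity of $\varphi$ and $\varphi(x_k)=0$ give $-\langle\nabla\varphi(J_k),x_k-J_k\rangle\ge\varphi(J_k)$, which proves \eqref{sub2}. Adding $\varphi(z)$ to \eqref{opt} gives $Q_k(z)-Q_k^\ast\ge D_\varphi(z,J_k)$, which is the last assertion. \qed

\subsection*{B. Proof of Lemma \ref{step}}
Note that $Q_k(x_k)-Q_k^\ast=A_k$ and $Q_k(\bar x_{k+1})-Q_k^\ast\le\theta A_k$.

\smallskip\noindent\textbf{Variant S.} Here $w_k=\one-s(\bar x_{k+1})/s(x_k)$. Take $G_k:=\Gamma_k$. The identity $t_k^2/\gamma=-Q_k(\bar x_{k+1})+\frac12\|w_k\|^2$ gives (i). The last assertion of Lemma \ref{basic}, at $z=x_k$ and $z=\bar x_{k+1}$, gives (ii). Then (iii) follows from \eqref{sub2} and (i).

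\smallskip\noindent\textbf{Variant B.} Put $\psi:=h-f$, so that $0\le D_\psi\le D$ on $\interior P$. We have
\begin{align}\label{Bdec}
t_k^2=-Q_k(x_{k+1})+D_\psi(x_{k+1},x_k)\ge\eta A_k+D_\psi(x_{k+1},x_k).
\end{align}
In particular, $A_k\le t_k^2/\eta\to0$. Let $E_k:=s(x_{k+1})/s(J_k)-\one$. Lemma \ref{basic} gives $D(x_k,J_k)\le A_k$ and $D(x_{k+1},J_k)\le\theta A_k$. By \eqref{local},
\begin{align}\label{Berr}
\|\Gamma_k\|\le(1+o(1))\sqrt{2A_k},\qquad\|E_k\|\le(1+o(1))\sqrt{2\theta A_k}.
\end{align}
Thus $s(J_k)/s(x_k)\to\one$, and $\one-w_k=(\one+E_k)/(\one+\Gamma_{k+1})\to\one$.

We bound the last term of \eqref{Bdec} by the usual cocoercivity argument; see \cite{DEH} for a Bregman form of it. Since $\nabla\psi(x_k)-\nabla h(J_k)\in\partial g(J_k)$ for every $k$, monotonicity of $\partial g$ gives
\begin{align*}
\langle\nabla\psi(x_k)-\nabla\psi(x_{k+1}),J_k-J_{k+1}\rangle&\ge\langle\nabla h(J_k)-\nabla h(J_{k+1}),J_k-J_{k+1}\rangle\\
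&=\Bigl\langle w_k,\frac{w_k}{\one-w_k}\Bigr\rangle=(1+o(1))\|w_k\|^2.
\end{align*}
The point $z':=x_{k+1}+J_k-J_{k+1}$ satisfies $s(z')/s(x_{k+1})=\one+w_k/(\one+E_k)$. So it is interior for large $k$, and $D(z',x_{k+1})=(\frac12+o(1))\|w_k\|^2$. By the three-point identity,
\begin{align*}
0\le D_\psi(z',x_k)&=D_\psi(x_{k+1},x_k)+D_\psi(z',x_{k+1})\\
&\qquad-\langle\nabla\psi(x_k)-\nabla\psi(x_{k+1}),J_k-J_{k+1}\rangle\\
&\le D_\psi(x_{k+1},x_k)-(\tfrac12+o(1))\|w_k\|^2.
\end{align*}
With \eqref{Bdec}, this proves (i). Now define
\begin{align*}
G_k:=\frac{\Gamma_{k+1}}{\one+E_k}=\frac{\one}{\one-w_k}-\frac{\one}{\one+E_k}=w_k+E_k+\mathcal O(t_k^2).
\end{align*}
Then (ii) follows from \eqref{Berr}.

For (iii), inequality \eqref{sub1} at index $k+1$ reads
\begin{align*}
F(z)\ge F(x_{k+1})+\Delta_{k+1}(J_{k+1})+\langle G_k,w_k\rangle+\Bigl\langle G_k,\frac{s(z)}{s(J_k)}-\one\Bigr\rangle.
\end{align*}
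Here $\langle G_k,w_k\rangle=\mathcal O(t_k^2)$. Both $s(J_{k+1})/s(x_{k+1})$ and $s(J_{k+1})/s(x_k)$ equal $\one+\mathcal O(t_k)$. Using first A3 and then \eqref{sub2} at index $k$, we get
\begin{align*}
F(x_{k+1})+\Delta_{k+1}(J_{k+1})\ge F(J_{k+1})-D(J_{k+1},x_{k+1})\ge F(x_k)-\mathcal O(t_k^2).
\end{align*}
This proves (iii). \qed

\subsection*{C. Proof of Lemma \ref{gap}}
By A2 and Lemma \ref{step}, the sequences $\{x_k\}$ and $\{z_k\}$ are bounded and $x_k-z_k\to0$. By lower semi-continuity, each cluster point $\omega$ satisfies $F(\omega)\le F_\infty$.

We may suppose that the upper limit is positive or infinite. Take a subsequence that realizes it and along which $x_k\to\omega$. Along this subsequence $t_k\to0$, and both $\one-s(\omega)/s(x_k)$ and $\one-s(\omega)/s(z_k)$ tend to $\one_{N(\omega)}$. Put $z=\omega$ in \eqref{sub2} and in Lemma \ref{step}(iii), and add the results. With Lemma \ref{step}(ii), we obtain
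\begin{align*}
2\delta_k&\le\sqrt{\nu_\infty}\,(\|\Gamma_k\|+\|G_k\|)+o(t_k)\\
&\le\sqrt{\nu_\infty}\,\bigl((1+\sqrt\theta)\sqrt{2A_k}+\|w_k\|\bigr)+o(t_k).
\end{align*}
By the Cauchy--Schwarz inequality and Lemma \ref{step}(i),
\begin{align*}
\bigl((1+\sqrt\theta)\sqrt{2A_k}+\|w_k\|\bigr)^2&\le\Bigl(\frac{(1+\sqrt\theta)^2}{\eta}+1\Bigr)\bigl(2\eta A_k+\|w_k\|^2\bigr)\\
&\le\frac{2}{1-\sqrt\theta}\Bigl(\frac2\gamma+o(1)\Bigr)t_k^2.
\end{align*}
The claim follows. \qed

\subsection*{D. Proof of Lemma \ref{algebra}}
If $G=0$, then $\pi=0$ and $w=0$. Suppose that $G\ne0$, and put $\kappa:=\sqrt\eta/\Sigma$. Then $\eta=\kappa^2\Sigma^2$ and $\eta+\theta/\gamma=\sqrt\eta\,\Sigma=\kappa\Sigma^2$. Since $\eta+\theta/\gamma\ge1$, we have $\kappa\le\eta$.

The left side of the first inequality in \eqref{four} equals $\eta\|G\|^2-2\eta\langle G,w\rangle+\|w\|^2$. Adding $2(\eta-\kappa)\langle G,w\rangle\le2(\eta-\kappa)\pi$ gives
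\begin{align*}
\|w-\kappa G\|^2+\kappa^2(\Sigma^2-1)\|G\|^2\le2\kappa(\Sigma^2-1)\pi.
\end{align*}
As $\Sigma>1$, the arithmetic--geometric mean inequality yields
\begin{align*}
\|w-\kappa G\|\,\|G\|\le\sqrt{\Sigma^2-1}\,\pi.
\end{align*}
On the other hand, $\langle G,p\rangle\le0$, $\langle\one_N,p\rangle=1$ and $\|p\|\le1$. Therefore
\begin{align*}
\pi\le\langle G,\one_N-p\rangle\le\|G\|\sqrt{|N|-2+\|p\|^2}\le\|G\|\sqrt{\nu-1}.
\end{align*}
Hence $\langle p,w\rangle\le\langle p,w-\kappa G\rangle\le\|w-\kappa G\|\le a$. \qed

\subsection*{E. Proof of Theorem \ref{conv}}
A run for $\eta$ is also a run for any smaller accuracy. We may thus assume $\eta_\ast<\eta<1$, so that $\theta>0$ and $a<1$. Below, $c$ and $C$ denote positive constants independent of $k$.

Suppose that $F_\infty>F^\ast$. The segment from $x_0$ to a minimizer contains a point $y\in\interior P$ with $F(y)<F_\infty$. Put
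\begin{align*}
S_k:=\sum_{j=1}^m\frac{s_j(y)}{s_j(z_k)},\qquad p_k:=\frac1{S_k}\,\frac{s(y)}{s(z_k)}.
\end{align*}
Each $p_k$ is a probability vector, and $S_k\ge c$ because $\{z_k\}$ is bounded.

\medskip\noindent\textbf{Step 1: a change of time.} Let $T_k:=-\log\delta_k$, which increases strictly to $+\infty$, and let $\ell_k:=T_{k+1}-T_k$. By \eqref{dec} and Lemma \ref{gap},
\begin{align}\label{clock}
\ell_k\ge\frac{\delta_k-\delta_{k+1}}{\delta_k}\ge\frac{\alpha_kt_k^2}{\delta_k}\ge c\,\alpha_kt_k.
\end{align}
For $T\in[T_k,T_{k+1})$, put $k(T):=k$ and
\begin{align*}
(\tilde\pi,\tilde G,\tilde w)(T):=\frac{\alpha_k}{\ell_k}\,(\delta_k,G_k,w_k).
\end{align*}
These functions are bounded for large $T$, by \eqref{clock} and because $\delta_k$, $\|G_k\|$ and $\|w_k\|$ are $\mathcal O(t_k)$.

Lemma \ref{step}(i) and (ii) give $\eta\|G_k-w_k\|^2+\theta\|w_k\|^2\le(2\theta/\gamma+o(1))t_k^2$. Multiply this by $(\alpha_k/\ell_k)^2$, and multiply Lemma \ref{step}(iii) by $\alpha_k/\ell_k$. Since $\alpha_kt_k^2/\ell_k\le\delta_k$, we obtain, for large $T$, $k=k(T)$ and all $z\in\dom F$,
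\begin{align}
\eta\|\tilde G-\tilde w\|^2+\theta\|\tilde w\|^2&\le(2\theta/\gamma+o(1))\,\tilde\pi,\label{E1}\\
\Bigl\langle\tilde G,\frac{s(z)}{s(z_k)}-\one\Bigr\rangle&\le\tilde\pi\,\frac{F(z)-F(x_k)}{\delta_k}+C\delta_k.\label{E2}
\end{align}
Moreover, as $T\to\infty$, uniformly in $\tau\in[0,1]$,
\begin{align}\label{E3}
\log\frac{s(z_{k(T+\tau)})}{s(z_{k(T)})}=-\int_T^{T+\tau}\tilde w+o(1).
\end{align}
Indeed, an interval $[T_k,T_{k+1})$ contained in $[T,T+\tau]$ contributes $\log(\one-\alpha_kw_k)$ to the left side and $-\alpha_kw_k$ to the right side. The difference is $\mathcal O(\alpha_k^2t_k^2)=o(\ell_k)$, and these $\ell_k$ sum to at most $1$. At most two other intervals are involved, and each contributes $\mathcal O(\alpha_kt_k)=o(1)$ to either side.

\medskip\noindent\textbf{Step 2: the growth of $S_k$.} We claim that
\begin{align}\label{growth}
\limsup_{T\to\infty}\ \log\frac{S_{k(T+1)}}{S_{k(T)}}\le a.
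\end{align}
Take $T^i\to\infty$ realizing the upper limit, and write $k_i(\tau):=k(T^i+\tau)$ for $\tau\in[0,1]$. After passing to a subsequence, $z_{k_i(0)}\to\omega$, $p_{k_i(0)}\to p^0$, and
\begin{align*}
(\tilde\pi,\tilde G,\tilde w)(T^i+\cdot)\rightharpoonup(\pi,G,w)\quad\text{weakly in }L^2(0,1),
\end{align*}
with $\pi\ge0$. Let $N:=N(\omega)$ and $U(\tau):=\int_0^\tau w$. The primitives of $\tilde w(T^i+\cdot)$ are uniformly Lipschitz and converge pointwise to $U$, hence uniformly. By \eqref{E3}, uniformly in $\tau$,
\begin{align}\label{unif}
\frac{s(z_{k_i(\tau)})}{s(z_{k_i(0)})}\to e^{-U(\tau)},\qquad
p_{k_i(\tau)}\to p(\tau):=\frac{p^0e^{U(\tau)}}{\langle p^0,e^{U(\tau)}\rangle}.
\end{align}
Therefore the left side of \eqref{growth} equals
\begin{align}\label{integral}
\log\langle p^0,e^{U(1)}\rangle=\int_0^1\langle p(\tau),w(\tau)\rangle\,d\tau.
\end{align}

We now verify \eqref{four} for almost every $\tau$. We use two standard facts. A pointwise closed convex constraint is preserved under weak limits in $L^2$. Also, a weakly convergent sequence multiplied by a bounded, uniformly convergent one converges weakly to the product of the limits. The first inequality in \eqref{four} follows at once from \eqref{E1}. The others come from three choices of $z$ in \eqref{E2}.

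\smallskip
(a) Fix a rational $\tau'\in[0,1]$ and take $z=x_{k_i(\tau')+1}$. By the definition of $k(\cdot)$,
\begin{align*}
F(z)-F_\infty\le e^{-T^i-\tau'},\qquad\delta_{k_i(\tau)}\ge e^{-T^i-\tau}.
\end{align*}
Also $s(x_{k+1})/s(z_k)\to\one$, by Lemma \ref{step} and \eqref{dec}. Thus \eqref{E2} and \eqref{unif} give
\begin{align*}
\langle G(\tau),e^{U(\tau)-U(\tau')}-\one\rangle\le\pi(\tau)\,(e^{\tau-\tau'}-1).
\end{align*}
For almost every $\tau$, this holds for all rational $\tau'$ and $U'(\tau)=w(\tau)$. Dividing by $\tau-\tau'$ and letting $\tau'\uparrow\tau$, we obtain $\langle G,w\rangle\le\pi$.

\smallskip
(b) By \eqref{unif}, $z_{k_i(\tau')}$ converges to a point $\omega'$ with $s(\omega')=s(\omega)e^{-U(\tau')}$. It is a cluster point, so $F(\omega')\le F_\infty$. Taking $z=\omega'$ in \eqref{E2} gives, for almost every $\tau$ and all rational $\tau'$,
\begin{align*}
\langle G(\tau),(\one-\one_N)e^{U(\tau)-U(\tau')}-\one\rangle\le-\pi(\tau).
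\end{align*}
Letting $\tau'\to\tau$, we obtain $\pi\le\langle G,\one_N\rangle$.

\smallskip
(c) If $N=\emptyset$, then $\pi=0$ by (b). Hence $w=0$, and \eqref{growth} follows from \eqref{integral}. Otherwise $S_{k_i(\tau)}\to\infty$ uniformly in $\tau$, so $p^0$ and $p(\tau)$ are supported in $N$. Take $z=y$ in \eqref{E2} and divide by $S_k$. Since $F(y)<F(x_k)$, this gives $\langle\tilde G,p_k\rangle\le C/S_k$. In the limit, $\langle G,p\rangle\le0$.

\smallskip
Lemma \ref{algebra} now gives $\langle p,w\rangle\le a$ almost everywhere. By \eqref{integral}, this proves \eqref{growth}.

\medskip\noindent\textbf{Step 3: finite length.} Fix $b\in(a,1)$. By \eqref{growth}, $\log S_{k(T)}\le bT+C$ for all large $T$. Taking $T=T_k$ gives $S_k\le C\delta_k^{-b}$. Lemma \ref{step}(iii) with $z=y$ gives
\begin{align*}
0<F_\infty-F(y)\le Ct_k^2+Ct_k(S_k+\sqrt m).
\end{align*}
As $S_k\ge c$, the right side tends to zero along any subsequence on which $t_kS_k\to0$. Hence
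\begin{align}\label{loj}
t_k\ge c/S_k,\qquad\text{and so}\qquad t_k\ge c\,\delta_k^{\,b}.
\end{align}
This is an inequality of \L ojasiewicz type, and we use it in the classical way. By \eqref{dec} and concavity of $\delta\mapsto\delta^{1-b}$,
\begin{align*}
\alpha_kt_k\le\frac{\delta_k-\delta_{k+1}}{t_k}\le C\bigl(\delta_k^{1-b}-\delta_{k+1}^{1-b}\bigr).
\end{align*}
Thus $\sum_k\alpha_k\|w_k\|<\infty$, and $s(z_k)=s(z_0)\prod_{j<k}(\one-\alpha_jw_j)$ converges to a vector with positive entries. Consequently $x_k$ converges to a point $\hat x\in\interior P$, and $S_k$ is bounded. By \eqref{loj}, $t_k\ge c$. Then \eqref{dec} forces $\alpha_k\to0$, which is a contradiction in Variant B.

In Variant S, the stepsize $\alpha_k/\beta$ was therefore rejected for all large $k$. The rejected point $x_k'=x_k+(x_{k+1}-x_k)/\beta$ also tends to $\hat x$. Combine the failure of \eqref{armijo} with \eqref{trial} and with $D_f(x_k',x_k)\le\langle\nabla f(x_k')-\nabla f(x_k),x_k'-x_k\rangle$. This gives
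\begin{align*}
\frac{1-\gamma}{\gamma}\,t_k^2<\|\nabla f(x_k')-\nabla f(x_k)\|\,\|\bar x_{k+1}-x_k\|.
\end{align*}
The gradient of a differentiable convex function is continuous, and $\|\bar x_{k+1}-x_k\|=\mathcal O(\|w_k\|)=\mathcal O(t_k)$. So the right side is $o(t_k)$, contradicting $t_k\ge c$.

Hence $F_\infty=F^\ast$. The cluster points lie in $\mathcal X$ by lower semi-continuity. \qed

\subsection*{F. Proof of Theorem \ref{fail}}
Translate and renumber so that the origin is a vertex with $N(0)=\{1,\dots,\nu\}$. Then $s_1,\dots,s_\nu$ are linear. Since $\Sigma>\sqrt{\nu/(\nu-1)}$, we can fix $\varepsilon\in(0,1)$ such that $B_1:=\nu-1-\varepsilon$ and $B_2:=\nu-1+\varepsilon^2$ satisfy $\Sigma B_1>\sqrt{\nu B_2}$. With $\lambda:=\sqrt{\eta B_2/\nu}$, this reads
\begin{align}\label{margin}
(\eta+\theta/\gamma)\,\lambda B_1>\eta B_2.
\end{align}
Put $c_1=\dots=c_{\nu-1}:=1$ and $c_\nu:=-\varepsilon$. For $v\in\interior P$, consider the linear form
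\begin{align*}
c(x):=\sum_{j\le\nu}c_j\,\frac{s_j(x)}{s_j(v)},\qquad\text{for which }c(v)=B_1.
\end{align*}
Fix $y\in\interior P$. Choose $v$ so close to a relative interior point of the $\nu$th facet that $c(y)<0$. Let $K$ be the intersection of $P$ with a cube centered at the origin that contains $y$.

\medskip\noindent\textbf{Variant B.} Take $f:=c$, $g:=\iota_K$, and
\begin{align*}
x_k:=r_kv,\qquad r_{k+1}:=r_k(1-\lambda r_k),
\end{align*}
with $r_0>0$ small. Then $r_k\downarrow0$. Below, $o(1)$ tends to zero with $r_0$, uniformly in $k$. To bound $A_k$, drop the constraint and the terms $j>\nu$ of $D$, and minimize over each slack separately. To evaluate $Q_k(x_{k+1})$, note that $s_j(x_{k+1})/s_j(x_k)$ equals $1-\lambda r_k$ for $j\le\nu$ and $1+\mathcal O(r_k^2)$ for $j>\nu$. We obtain
\begin{align*}
A_k&\le\sum_{j\le\nu}\bigl(c_jr_k-\log(1+c_jr_k)\bigr)=(B_2/2+o(1))\,r_k^2,\\
-Q_k(x_{k+1})&=(\lambda B_1-\lambda^2\nu/2+o(1))\,r_k^2.
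\end{align*}
Here $\lambda^2\nu=\eta B_2$, and \eqref{margin} says that $\lambda B_1>\eta B_2$. So \eqref{inexact} holds for all $k$ if $r_0$ is small. The run converges to the origin, while $F(y)<0=F(0)$.

\medskip\noindent\textbf{Variant S.} We have $1+\theta(1/\gamma-1)=\eta+\theta/\gamma$. By \eqref{margin}, there is thus $\mu>0$ such that
\begin{align}\label{mu}
2\mu<(1/\gamma-1)\lambda B_1,\qquad\lambda B_1+2\theta\mu>\eta B_2.
\end{align}
Since $n\ge3$, there is a vector $u\ne0$ orthogonal to $v$ and $y$. Its length will be chosen small. Put $\xi(x):=\langle u,x\rangle/\|u\|^2$ and $\rho:=\mu/(2\|v\|^2)$, and define
\begin{align*}
f(x)&:=c(x)+\max_{|\tau|\le1}\Bigl\{\tau\xi(x)+\frac\rho2(1-\tau^2)\|x\|^2\Bigr\},\\
g(x)&:=|\xi(x)|+\iota_K(x).
\end{align*}
The function $f$ is a maximum of convex functions. For $x\ne0$ the maximizing $\tau$ is unique, so $f$ is differentiable there. Moreover, $f=c+|\xi|$ wherever $|\xi(x)|\ge\rho\|x\|^2$. Set
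\begin{align*}
r_{k+1}&:=r_k(1-\bar\alpha\lambda r_k),\qquad x_k:=r_kv+(-1)^k\mu r_k^2u,\\
\bar x_{k+1}&:=x_k+\frac{x_{k+1}-x_k}{\bar\alpha}=x_k-r_k^2\bigl(\lambda v+\mathcal O(\|u\|)\bigr).
\end{align*}
Now $o(1)$ denotes terms that tend to zero as $(r_0,\|u\|)\to0$, uniformly in $k$. Both $x_k$ and $\bar x_{k+1}$ are of the form $r_k(v+o(1))$, so they lie in $K\cap\interior P$. We have $\xi(x_k)=(-1)^k\mu r_k^2$ and $|\xi(x_k)|>\rho\|x_k\|^2$. Hence, for $x\in K$,
\begin{align*}
\Delta_k(x)=c(x-x_k)+\bigl[(-1)^k\xi(x)+|\xi(x)|\bigr]-2\mu r_k^2.
\end{align*}
The bracket is nonnegative. It vanishes at $\bar x_{k+1}$, because $\xi$ changes sign between $x_k$ and $x_{k+1}$, and $\bar x_{k+1}$ lies beyond $x_{k+1}$. Dropping the bracket and minimizing over each slack separately gives the first estimate below. The other three follow by substitution:
\begin{align*}
A_k&\le(B_2/2+2\mu+o(1))\,r_k^2,\\
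-\Delta_k(\bar x_{k+1})&=(\lambda B_1+2\mu+o(1))\,r_k^2,\\
\|\bar x_{k+1}-x_k\|_{x_k}^2&=(\eta B_2+o(1))\,r_k^2,\\
F(x_k)-F(x_{k+1})&\ge c(x_k-x_{k+1})=\bar\alpha(\lambda B_1+o(1))\,r_k^2.
\end{align*}
Take $r_0$ and $\|u\|$ small. Then, for all $k$, the second inequality in \eqref{mu} gives \eqref{inexact}, and the first gives \eqref{armijo} with $\alpha=\bar\alpha$. So $\{x_k\}$ is a run, and it converges to the origin. Finally, $F(0)=0$, whereas $F(ry)=rc(y)+\mathcal O(r^2)<0$ for small $r>0$. \qed

\subsection*{G. Proof of Theorem \ref{rate}}
By Theorem \ref{conv}, $\delta_k=F(x_k)-F^\ast$ and $\nu_\infty\le\nu^\ast$. Let $M$ exceed the right side of \eqref{ratebound}. By \eqref{dec} and Lemma \ref{gap}, for all large $k$,
\begin{align*}
\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\alpha_kt_k^2}{\delta_k^2}\ge\frac{\alpha_k}{M}.
\end{align*}
Summing gives $\delta_k\sum_{j<k}\alpha_j\le M+\mathcal O(\delta_k)$, which proves \eqref{ratebound}.

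For equality, take $P=\R^n_+$, $f(x)=\sum_jx^{(j)}$, $g=\iota_P$ and $x_k=r_k\one$. Let $r_{k+1}=r_k(1-\lambda_kr_k)$, where $\lambda_k$ is the smallest value allowed by \eqref{inexact}. Such a value exists because $J_k$ is a multiple of $\one$. By Theorem \ref{conv}, $r_k\to0$. We have $A_k=n(\frac12+o(1))r_k^2$ and, uniformly for bounded $\lambda$,
\begin{align*}
-Q_k((1-\lambda r_k)x_k)=n(\lambda-\lambda^2/2+o(1))\,r_k^2.
\end{align*}
So $\lambda_k$ tends to $1-\sqrt\theta$, the smaller root of $\lambda-\lambda^2/2=\eta/2$. Hence $1/r_{k+1}-1/r_k\to1-\sqrt\theta$, and $kF(x_k)=knr_k\to n/(1-\sqrt\theta)$.

For the last assertion, let $x'$ be the trial point of Variant S with stepsize $\alpha\le\bar\alpha$. Then $s(x')/s(x_k)\ge(1-\bar\alpha)\one$ and $\frac12\|w_k\|^2\le-\Delta_k(\bar x_{k+1})$. Thus
\begin{align*}
D_f(x',x_k)\le L_fD(x',x_k)\le\frac{L_f\alpha^2\|w_k\|^2}{2(1-\bar\alpha)^2}\le-\frac{L_f\alpha^2}{(1-\bar\alpha)^2}\,\Delta_k(\bar x_{k+1}).
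\end{align*}
By \eqref{trial}, every trial stepsize $\alpha\le(1-\gamma)(1-\bar\alpha)^2/L_f$ is accepted. \qed

\subsection*{H. Proof of Proposition \ref{nonuniform}}
Note that $b<1$. For $\kappa\in(0,\frac12]$, let $r_0:=1$, $r_{k+1}:=r_k(1-\eta\kappa r_k)$ and $\varepsilon:=\kappa r_K^{1-b}$. Take
\begin{align*}
f(x):=\kappa\bigl(x^{(1)}+\dots+x^{(n-1)}-\varepsilon x^{(n)}\bigr),\qquad x_k:=(r_k,\dots,r_k,r_k^b)\quad(k\le K),
\end{align*}
and use exact steps afterwards. For $k<K$ we have $\varepsilon r_k^b\le\kappa r_k$. Estimating as in Appendix F, with constants independent of $k$ and $K$, we get
\begin{align*}
A_k&\le\kappa^2r_k^2\Bigl(\frac{n-1}2+\mathcal O(\kappa)\Bigr),\\
-Q_k(x_{k+1})&=\kappa^2r_k^2\Bigl((n-1)\Bigl(\eta-\frac{\eta^2}2\Bigr)-\frac{b^2\eta^2}2+\mathcal O(\kappa)\Bigr).
\end{align*}
Since $b^2\eta<(n-1)(1-\eta)$, condition \eqref{inexact} holds for some small $\kappa$ independent of $K$. Next, $1/r_{k+1}\le1/r_k+1$, so $r_K\ge1/(K+1)$. As $F(x_K)\ge-\kappa\varepsilon$ and $F^\ast=-2\kappa\varepsilon$, we conclude that $F(x_K)-F^\ast\ge\kappa^2(K+1)^{-(1-b)}$. \qed

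\subsection*{I. Proof of Theorem \ref{other}}
Here $D$ and $\|\cdot\|_x$ refer to the kernel in question, and $\|\cdot\|_x^\ast$ is the dual norm. For $r>0$ we define linear maps $M_r$, an exponent $b\le1$, a linear form $c$ and a point $x_0$, with parameters $\rho,\zeta>0$:
\begin{align*}
\text{(i)}\quad&M_r=rI,&&b=2-q,&&c(x)=x^{(1)}-\zeta x^{(2)},&&x_0=(1,\rho);\\
\text{(ii)}\quad&M_r=\mathrm{diag}(r,r^2),&&b=0,&&c(x)=x^{(1)},&&x_0=(1,1+\rho).
\end{align*}
In both cases $M_r$ maps the domain onto itself, and
\begin{align*}
M_rM_{r'}=M_{rr'},\qquad D(M_rz,M_rx)=r^bD(z,x),\qquad c(M_rx)=rc(x).
\end{align*}
Let $v$ be the derivative of $M_rx_0$ at $r=1$, and let $\chi:=c(v)^2/(\|v\|_{x_0}\|c\|_{x_0}^\ast)^2$. Direct computation gives
\begin{align*}
\text{(i)}\quad\chi=\frac{(1-\zeta\rho)^2}{(1+\rho^{2-q})(1+\zeta^2\rho^q)},\qquad\qquad
\text{(ii)}\quad\chi=\frac{1}{(4+2/\rho)(\rho/2)}=\frac1{1+2\rho}.
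\end{align*}
In (i), since $q\ne2$, we can choose $\rho$ with $\rho^{2-q}$ small and then choose $\zeta$ small. In (ii), choose $\rho$ small. In this way we arrange that $\chi>\eta$ and $c(v)>0$.

Put $\lambda:=c(v)/\|v\|_{x_0}^2$ and $\Phi_\varepsilon(x):=\varepsilon c(x-x_0)+D(x,x_0)$. For small $\varepsilon$, the inverse function theorem gives a stationary point of $\Phi_\varepsilon$ near $x_0$, and it is a global minimizer by convexity. Taylor expansion yields
\begin{align*}
\min\Phi_\varepsilon&=-\tfrac12\varepsilon^2(\|c\|_{x_0}^\ast)^2+o(\varepsilon^2),\\
\Phi_\varepsilon(M_{1-\lambda\varepsilon}x_0)&=-\tfrac12\chi\,\varepsilon^2(\|c\|_{x_0}^\ast)^2+o(\varepsilon^2).
\end{align*}
So there is $\kappa\in(0,1/\lambda)$ such that $\Phi_\varepsilon(M_{1-\lambda\varepsilon}x_0)\le\eta\min\Phi_\varepsilon$ for all $\varepsilon\in(0,\kappa]$.

Take $f:=\kappa c$, $r_0:=1$, $\varepsilon_k:=\kappa r_k^{1-b}\le\kappa$, $r_{k+1}:=r_k(1-\lambda\varepsilon_k)$ and $x_k:=M_{r_k}x_0$. Then $r_k\downarrow0$ and $x_k\to0$. In the absence of $g$, we have $Q_k(M_{r_k}x)=r_k^b\,\Phi_{\varepsilon_k}(x)$, so $x_{k+1}$ satisfies \eqref{inexact}. Finally, let $g$ be the indicator function of the closure of the domain intersected with a closed ball. Choose the ball to contain all $x_k$ and a point of the domain where $c<0$. This can only increase $Q_k^\ast$, so $\{x_k\}$ is still a run, and its limit $0$ is not optimal. \qed

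\end{document}
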